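# DETECTING A SECOND FACTOR IN HIGH-DIMENSIONAL NONPARANORMAL DATA: SAMPLE SIZE BOUNDS POLYNOMIAL IN log log p

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factor-adjusted multiple testing begins by deciding how many factors the data contain. We study the choice between one factor and several, given $n$ observations of a $p$-dimensional nonparanormal vector. The loadings, the number of factors and the norm of the idiosyncratic correlation matrix are bounded, while the marginal transformations are arbitrary smooth increasing functions. Under the alternative, the first factor is pervasive and the second has an eigenvalue of order at least $p^{1-\alpha}$, where $0<\alpha<1/2$. With Gaussian margins of comparable scales, eight observations suffice as $p\to\infty$. We prove that with unknown margins no fixed number suffices: every test is asymptotically powerless in the minimax sense if $n\le c\log\log p/\log\log\log p$. We also construct a rank test that is uniformly consistent once $n\ge(\log\log p)^{43}$. The limit on the dimension is therefore doubly exponential in a power of $n$. We do not determine that power, and we make no claim that the test is practical.

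# CHAPTER 1: INTRODUCTION

## 1.1 Motivation

Principal factor approximation estimates the false discovery proportion by accounting for the common factors of the test statistics (Fan, Han &amp; Gu 2012; Fan &amp; Han 2017). Xu (2019) carried it from Gaussian to nonparanormal data. That procedure Gaussianizes each coordinate, estimates the latent correlation matrix $\Gamma$, and reads the number of factors from the estimated eigenvalues. Its Theorem 3.3.1 bounds the error in operator norm by $O_p(pn^{-\delta})$, for $\delta<1/2$ and $\log p\le n^{1-2\delta}/2$. One of its applications has 3226 genes and only 15 subjects.

This leaves two questions. First, the bound resolves an eigenvalue of order $p^{1-\alpha}$ only when $n$ is a power of $p$. Are such factors really invisible in smaller samples? Second, is any restriction on the dimension needed? For Gaussian data none is, because additional genes make the factors easier to see even when $n$ is fixed. For nonparanormal data, each additional gene also brings an unknown function.

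We answer both questions for the second factor. It can be detected down to the Gaussian exponent, in dimensions far beyond $e^n$. Nevertheless, some restriction on the dimension is necessary for every method.

## 1.2 Background

### 1.2.1 Nonparanormal Factor Model

Fix $k\ge2$ and $B\ge4$. We observe
$$X_{ij}=h_j(\beta_j^TW_i+\varepsilon_{ij}),\qquad i\le n,\ j\le p.\tag{1.1}$$
The vectors $W_i\sim N_k(0,I)$ and $\varepsilon_i\sim N_p(0,\Psi)$ are all independent. Here $\Psi$ is a correlation matrix with $\|\Psi\|_{op}\le B$, the loadings satisfy $|\beta_j|\le B$, and each $h_j$ is an increasing smooth diffeomorphism of $\mathbb R$. All parameters are unknown.

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\Sigma=p^{-1}\sum_j\beta_j\beta_j^T$. Then $\Gamma$ is the sum of a matrix of norm at most $B$ and a matrix of rank at most $k$, whose $r$th eigenvalue lies between $p\lambda_r/(1+B^2)$ and $p\lambda_r$.

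### 1.2.2 The Testing Problem

Consider
$$H_0:\lambda_2=0\qquad\text{against}\qquad H_1(\theta):\lambda_1\ge1/B,\ \ \lambda_2\ge\theta.$$
The minimax risk over all tests $\phi$ is
$$\mathcal R(n,p,\theta)=\inf_\phi\Big\{\sup_{H_0}E\phi+\sup_{H_1(\theta)}E(1-\phi)\Big\}.$$
Random guessing has risk one.

## 1.3 Structure

Chapter 2 reviews related work. Chapter 3 presents the test and the theorems, and Chapter 4 discusses what remains open. Proofs are in the Appendix.

# CHAPTER 2: LITERATURE REVIEW

## 2.1 Number of Factors

In linear factor models, Ahn &amp; Horenstein (2013) use eigenvalue ratios as $n$ and $p$ both grow, and Leek (2011) estimates the number of factors with $n$ fixed. Our Gaussian benchmark, Proposition 3.3.3, belongs to that second line of work and is included only for comparison. Qiu, Li &amp; Yao (2023) use Spearman's correlation matrix in a heavy-tailed linear model with $p$ proportional to $n$.

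## 2.2 Nonparanormal Distribution

The family was introduced by Liu, Lafferty &amp; Wasserman (2009). Wegkamp &amp; Zhao (2016) and Han &amp; Liu (2017) give operator-norm bounds for rank estimators of $\Gamma$. Under a pervasive factor these bounds are no better than $p/\sqrt n$. Hoff, Niu &amp; Wellner (2014) study the information in ranks for fixed $p$.

## 2.3 Incidental Parameters

The closest ideas come from panel data. Chamberlain (2010) showed that binary panels with fixed effects generally fail to be identified outside the logistic case. Bonhomme (2012) related moment conditions that are free of the fixed effects to the non-surjectivity of a mixing operator. Chernozhukov et al. (2013) study how identified sets shrink, and Dhaene &amp; Weidner (2023) construct approximate moment conditions.

Our lower bound proves surjectivity for Gaussian ranks and quantifies it. Our upper bound rests on approximate moment conditions. We know of no earlier doubly exponential bound in either direction.

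We also borrow three techniques. The differential equations for orthant probabilities are in the tradition of Plackett (1954) and Koyama &amp; Takemura (2015). The zero estimate follows Shidlovskii's method (see Bertrand &amp; Beukers 1985). The use of Ramsey's theorem to reduce to order-invariant rules is familiar from Moran, Snir &amp; Manber (1985).

# CHAPTER 3: SIGN-MOMENT PROCEDURE

## 3.1 Determining the Distribution of the Loadings

Put $\sigma(y)=2\Phi(y)-1$ and
$$m=2\lceil\tfrac12\log\log p\rceil,\quad D=\lceil\log p/\log\log p\rceil,\quad n_0=2m^{41},\quad n_1=m^{42}.$$
Then $D\le e^m$, $D^D=p^{1+o(1)}$, and $m^{CD}=p^{o(1)}$ for every constant $C$.

For a real vector $w$, an index set $A$ and a signed measure $\nu$ on $[-B,B]$, write
$$M_A(w,\nu)=\int\prod_{i\in A}\sigma(tw_i)\,d\nu(t).$$
Call $w\in[-m,m]^{n_0}$ *determining* if
$$\Big|\int\sigma(tv)\sigma(tv')\,d\nu(t)\Big|\le m^{C_0D}\Big(\max_{A\subset[n_0]}|M_A(w,\nu)|+D^{-D}\Big)\tag{3.1}$$
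for all $|v|,|v'|\le m$ and all $\nu$ of total variation at most 2.

**Proposition 3.1.1** *There is a constant $C_0=C_0(B)$ such that $w\sim N(0,I_{n_0})$ is determining with probability tending to one as $p\to\infty$.*

The error $D^{-D}$ is doubly exponentially small in a power of $n_0$. This accuracy comes from using exponentially many products, with index sets whose size grows with $p$.

## 3.2 Proposed Method

Step 1. For $i\le n_0+n_1$, compute $S_{ij}=\operatorname{sign}(X_{2i,j}-X_{2i-1,j})$.

Step 2. For each $A\subset[n_0+n_1]$, compute $\widehat M_A=p^{-1}\sum_j\prod_{i\in A}S_{ij}$.

Step 3. Set $\Delta=2^{n_0+n_1}p^{-1/2}$. Accept $H_0$ if there are a probability measure $G'$ on $[-B,B]$ and a vector $w\in[-m,m]^{n_0+n_1}$, with determining first $n_0$ coordinates, such that
$$\max_A|\widehat M_A-M_A(w,G')|\le\Delta.$$
Otherwise reject.

## 3.3 Theoretical Investigations

### 3.3.1 Lower Bound

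**Theorem 3.3.1** *There are absolute constants $C$ and $N_0$ such that, in model (1.1), for all $n\ge2$, all $p$ and all integers $N\ge\max(n^n,N_0)$,*
$$\mathcal R\big(n,p,\exp(-N^C)\big)\ge1-C/N-8/p.$$
*Consequently there is an absolute $c>0$ such that $\mathcal R(n,p,p^{-\alpha})\to1$ for every $\alpha>0$, whenever $p\to\infty$ and $n\le c\log\log p/\log\log\log p$.*

For each fixed $n$, a second factor whose eigenvalue is proportional to $p$ can thus stay hidden however large $p$ becomes. The proof uses only independent idiosyncratic errors and first loadings in $[1/2,1]$.

### 3.3.2 Upper Bound

**Theorem 3.3.2** *Fix $k$, $B$ and $0<\alpha<1/2$ in model (1.1). If $p\to\infty$ and $n\ge(\log\log p)^{43}$, both error probabilities of the proposed test tend to zero, uniformly over $H_0$ and $H_1(p^{-\alpha})$.*

### 3.3.3 Gaussian Benchmark

**Proposition 3.3.3** *Restrict the $h_j$ in (1.1) to affine maps with slopes in $[1/B,B]$, and let $p\to\infty$. If $0<\alpha<1/2$, the minimax risk against $H_1(p^{-\alpha})$ tends to zero with $n=8$. If $\alpha>1/2$ and $n=p^{o(1)}$, it tends to one.*

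The second assertion shows that the exponent $1/2$ in Theorem 3.3.2 cannot be increased.

# CHAPTER 4: CONCLUSION AND FUTURE DIRECTION

## 4.1 Summary and Conclusion

In model (1.1), the number of observations needed to detect a second factor of size $p^{1-\alpha}$, $0<\alpha<1/2$, lies between $c\log\log p/\log\log\log p$ and $(\log\log p)^{43}$. For this part of the procedure in Xu (2019), the exponential range of dimensions can be enlarged to a doubly exponential one, and the restriction cannot be removed.

## 4.2 Future Work

The powers of $\log\log p$ in the two theorems do not match, and we have not optimized the larger one. The upper bound treats only the one-factor null. The lower bound uses transformations whose derivatives are not uniformly controlled, so it does not apply to a fixed smoothness class. Finally, the hidden factor is extremely weak. The theorem marks a limit of identification and does not cast doubt on any particular data analysis.

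# APPENDIX A: THEORETICAL PROOF

## A.1 Standard Inequalities

Constants $c,C$ may change from line to line. They are absolute in Section A.2 and may depend on $k$ and $B$ elsewhere. Let $P$ be a polynomial of degree at most $d$.

**(T1)** In one variable, let $\|P\|=\max_{[-1,1]}|P|$. The inequalities of Markov, Nikolskii and Bernstein state that
$$\|P'\|\le d^2\|P\|,\qquad\|P\|\le(d+1)\Big(\tfrac12\int_{-1}^1|P|^2\Big)^{1/2},\qquad|P(z)|\le(2|z|+1)^d\|P\|\quad(z\in\mathbb C).$$
With Cauchy's estimate, the last also bounds the coefficients of $P$.

**(T2)** (Carbery &amp; Wright 2001.) For a standard Gaussian vector $Z$ and $P\ne0$,
$$\Pr\{|P(Z)|\le\theta\|P(Z)\|_2\}\le Cd\,\theta^{1/d}.$$
If $P$ has integer coefficients, a top-degree Hermite coefficient shows that $\|P(Z)\|_2\ge1$.

**(T3)** (Brudnyi &amp; Ganzburg 1973.) For a convex body $K\subset\mathbb R^r$ and a measurable $E\subset K$,
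$$\sup_K|P|\le(4r|K|/|E|)^d\sup_E|P|.$$

**(T4)** For square-integrable functions $f_j$ of the columns $\varepsilon_{\cdot j}$, we have $\operatorname{Var}\sum_jf_j\le B\sum_j\operatorname{Var}f_j$. To see this, expand each $f_j$ in Hermite polynomials and use $\|\Psi^{\circ r}\|_{op}\le\|\Psi\|_{op}$ for Hadamard powers $r\ge1$.

## A.2 Proof of Theorem 3.3.1

For an ordering $\pi$ of $[n]$, let $\mathcal C_\pi\subset\mathbb R^n$ be the open cone of vectors with that ordering, and let $P_w(\pi)$ be its probability under $N(w,I_n)$. For $c\in\mathbb R^{n!}$ put
$$f_c(t)=\sum_\pi c_\pi P_{tw}(\pi),\qquad I=[1/2,1].$$

**Lemma A.2.1** *For almost every $w$, the function $f_c$ vanishes identically only if $c=0$.*

*Proof.* Let $\varphi$ be the standard normal density on $\mathbb R^n$, and let $H_{\pi,q}(w)=\int_{\mathcal C_\pi}(w^Ty)^q\varphi(y)\,dy$. These are polynomials in $w$, and
$$e^{t^2|w|^2/2}P_{tw}(\pi)=\sum_qt^qH_{\pi,q}(w)/q!.$$
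It suffices that some $n!\times n!$ minor of $(H_{\pi,q})$ is a nonzero polynomial. Otherwise there are polynomials $c_\pi$, not all zero, with $\sum_\pi c_\pi H_{\pi,q}=0$ for every $q$. Hence $\sum_\pi c_\pi(w)(1_{\mathcal C_\pi}*\varphi)(w)=0$ for all $w$.

For a tempered distribution $g$ we have $w_i(g*\varphi)=((y_i-\partial_i)g)*\varphi$, and convolution with $\varphi$ is injective. Therefore $\sum_\pi c_\pi(y-\partial)1_{\mathcal C_\pi}=0$. Restricting to $\mathcal C_\pi$ gives $c_\pi(y-\partial)1=0$. The left side is a polynomial with the same top-degree part as $c_\pi$, so every $c_\pi$ is zero, a contradiction. ∎

**Lemma A.2.2** *Let $N\ge\max(n^n,N_0)$ and $w\sim N(0,I_n)$. With probability at least $1-C/N$, we have $|w|\le N$ and*
$$\sup_I|f_c|\ge\exp(-N^C)\,|c|\qquad\text{for all }c.$$

*Proof.* **Step 1: a differential system.** There are at most $N$ ordered partitions $F=(A_1,\dots,A_r)$ of $[n]$. Orderings $\pi$ are those with $r=n$. Let $F^j$ merge $A_j$ with $A_{j+1}$, and write $F\preceq L$ if $L$ arises from $F$ by such merges. With bars denoting averages over blocks, define
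$$s_F=\sum_j\sum_{i\in A_j}(w_i-\bar w_{A_j})^2,\qquad d_{F,j}=\bar w_{A_{j+1}}-\bar w_{A_j},\qquad\kappa_F=(2\pi)^{(r-n)/2}\prod_j|A_j|^{-1/2}.$$
Call $F$ *increasing* if every $d_{F,j}$ is positive.

If $F$ and $F'$ differ as unordered partitions, then $n!(s_F-s_{F'})$ is a nonzero integer quadratic form. By (T2) and Markov's inequality, outside an event of probability $C/N$ we have $|w|\le N$ and $|s_F-s_{F'}|\ge\gamma:=N^{-7}$ for all such pairs. We assume this, and the conclusion of Lemma A.2.1.

For $Y\sim N(tw,I_n)$ let
$$u_F(t)=\kappa_Fe^{-s_Ft^2/2}\Pr(\bar Y_{A_1}<\dots<\bar Y_{A_r}),$$
so that $u_\pi(t)=P_{tw}(\pi)$. Differentiating the probability produces one boundary term for each $j$. The difference $\bar Y_{A_{j+1}}-\bar Y_{A_j}$ is independent of the merged average. Its variance is $v=1/|A_j|+1/|A_{j+1}|$, and $d_{F,j}^2/v=s_{F^j}-s_F$. It follows that
$$u_F'=-ts_Fu_F+\sum_jd_{F,j}u_{F^j}.\tag{A.1}$$

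**Step 2: expansion at infinity.** As $t\to+\infty$, the probability in $u_F$ tends to one if $F$ is increasing and to zero otherwise. Put $x=t^2/2$ and integrate (A.1) from infinity, by induction on the number of blocks. This gives
$$u_F=\sum_{L\text{ increasing}}\kappa_Le^{-s_Lx}y_{F,L}.\tag{A.2}$$
Here $y_{L,L}=1$, and $y_{F,L}=0$ unless $F\preceq L$. In the remaining case, $y_{F,L}$ is a sum over chains of single merges $F=F_0,\dots,F_r=L$. A chain contributes the product of its $r$ factors $-d_{F_{i-1},j}$, multiplied by
$$\int_{\mathbb R_+^r}\prod_{i=1}^r\frac{e^{-(s_L-s_{F_{i-1}})v_i}}{\sqrt{2(x+v_1+\dots+v_i)}}\,dv.$$
By analytic continuation, (A.2) holds for $\operatorname{Re}x\ge0$, $|x|\ge1$.

For $0\le V_i\le V$ and $\operatorname{Re}z\ge0$, the Taylor remainder of $\prod_{i\le r}(1+V_iz)^{-1/2}$ after $K$ terms is at most $2^{K+n}V^K|z|^K$. Apply this with $z=1/x$ and integrate, using $s_L-s_{F_{i-1}}\ge\gamma$. We obtain asymptotic series $\hat y_{F,L}=\sum_{q\ge0}a_{F,L,q}t^{-q}$.

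Now let $|c|=1$, $f_L=\sum_\pi c_\pi y_{\pi,L}$ and $\hat f_L=\sum_\pi c_\pi\hat y_{\pi,L}$. There are at most $N^2$ chains ending at $L$, and $|d_{F,j}|\le2N$. So for $K\ge N$, the function $f_L$ differs from the first $K$ terms of its expansion by at most
$$(8NK/\gamma)^{K+n}|x|^{-K}.\tag{A.3}$$
These terms form a polynomial in $1/t$ of degree at most $3K$, which agrees with $\hat f_L$ below order $2K$.

For every $L$, increasing or not, $(e^{-s_Lx}\hat y_{F,L})_F$ is a formal solution of (A.1). Thus for $F\preceq L$ with $F\ne L$, we have $a_{F,L,0}=0$ and
$$(s_F-s_L)a_{F,L,q+1}=(q-1)a_{F,L,q-1}+\sum_jd_{F,j}a_{F^j,L,q},\tag{A.4}$$
with $a_{F,L,-1}=0$.

**Step 3: finitely many coefficients determine $c$.** Suppose $\hat f_L=0$ for every increasing $L$. Optimizing $K$ in (A.3) shows that each $f_L$ decays exponentially in $|x|$ throughout a half-plane. By Carlson's theorem $f_L=0$. Then $f_c=0$, contrary to Lemma A.2.1.

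Fix an increasing $L$ with $\hat f_L\ne0$. We claim that its degree in $t$ is at least $-N^2$.

Write (A.1) as $u'=\mathcal A(t)u$. Let $c_0$ be the row vector $c$ extended by zeros, and let $c_{i+1}=c_i'+c_i\mathcal A$. Let $\ell\le N$ be the first index for which $c_\ell$ depends on its predecessors over $\mathbb C(t)$. This dependence is a scalar equation of order $\ell$ with rational coefficients, satisfied by $c_0u$ for every actual or formal solution $u$.

Since $c_0,\dots,c_{\ell-1}$ are independent, the equation has $\ell$ entire solutions with nonzero Wronskian. By Abel's identity, the logarithmic derivative $\mathcal E$ of that Wronskian is rational. The coefficient of $1/t$ in the expansion of $\mathcal E$ at infinity counts the zeros of the Wronskian, so it is nonnegative.

The formal matrix $(\hat y_{F,L'})$, taken over all $F$ and $L'$, is triangular with unit diagonal. Hence the matrix with entries
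$$c_i\hat y_{\cdot,L'}=(\partial_t-s_{L'}t)^i\hat f_{L'},\qquad0\le i<\ell,$$
has rank $\ell$. Its column $L$ is nonzero, so some nonzero $\ell\times\ell$ minor $\omega$ contains that column. Abel's identity gives $\omega'/\omega=\mathcal E+st$ for a constant $s$. Comparing coefficients of $1/t$ yields $\deg\omega\ge0$. Every $\hat f_{L'}$ has degree at most zero, so
$$0\le\deg\omega\le\ell(\ell-1)/2+\deg\hat f_L.$$
This proves the claim. Consequently the linear map
$$\mathcal M:c\mapsto\Big(\sum_\pi c_\pi a_{\pi,L,q}\Big)_{L\text{ increasing},\ q\le N^2}$$
is injective.

**Step 4: the least singular value of $\mathcal M$.** Let $\Pi=n!\prod n!(s_L-s_F)$, where the product runs over pairs $F\preceq L$ with $F\neq L$. By (A.4), $\Pi^qa_{F,L,q}$ is an integer polynomial in $w$ of degree at most $3N^2q$.

Consider all $n!\times n!$ minors formed from rows $(L,q)$ with $q\le N^2$ and $L$ arbitrary. There are at most $N^{4N}$ of them. After multiplication by $\Pi^{N^3}$, each is an integer polynomial of degree at most $N^C$. By (T2), outside an event of probability $C/N$, every such polynomial that is not identically zero has modulus at least $\exp(-N^C)$.

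Both $|\Pi|$ and, by (A.4), the entries of $\mathcal M$ are at most $\exp(N^C)$. Step 3 provides a nonzero minor of $\mathcal M$. Cramer's rule now gives an absolute $C_1$ such that
$$\|\mathcal Mc\|_\infty\ge\exp(-N^{C_1})\qquad\text{for }|c|=1.\tag{A.5}$$

**Step 5: return to the interval $I$.** Set $K=N^{C_2}$ with an integer $C_2\ge C_1+3$, and set $T=K^3/\gamma$. We have $|f_c(t)|\le e^{N^2|t|^2}$ on $\mathbb C$. So the Taylor polynomial of $f_c$ of degree $d$ has error at most
$$e^{N^2\varrho^2}(|t|/\varrho)^d\qquad\text{for }|t|\le\varrho/2.\tag{A.6}$$
Take $\varrho=60T$ and extrapolate that polynomial from $I$ by (T1). Then
$$\sup_{|t|\le2T}|f_c|\le(30T)^d\sup_I|f_c|+2^{1-d}e^{N^2\varrho^2}.$$
Choose $d$ to be a large power of $N$. If the asserted inequality fails for a sufficiently large exponent $C$, the right side is at most $K^{-K}$.

Now put $t=e^{\mathrm i\pi/4}r$ with $r\in[T,2T]$, where $\mathrm i=\sqrt{-1}$. By (A.2) and (A.3),
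$$\Big|\sum_{L\text{ increasing}}e^{-\mathrm is_Lr^2/2}Q_L(1/r)\Big|\le2K^{-K},$$
where $Q_L(1/r)$ is the truncated expansion of $\kappa_Lf_L$.

Let $\mu$ be the largest value of $|Q_L(1/r)|$ over $L$ and $r$, attained at $(L_0,r_0)$. On a unit interval containing $r_0$, each $Q_L(1/r)$ varies by at most $36K^2\mu/T$, by (T1). Multiply the sum by $e^{\mathrm is_{L_0}r^2/2}$ and average it over that interval with respect to $r^2/2$. The frequencies are $\gamma$-separated, so
$$\mu\le2K^{-K}+N\mu\big(36K^2/T+2/(\gamma T)\big).$$
Thus $\mu\le4K^{-K}$. By (T1) and $\kappa_L\ge N^{-C}$, we get $\|\mathcal Mc\|_\infty\le N^CT^{N^2}C^KK^{-K}\le e^{-2K}$ for large $N_0$. This contradicts (A.5). ∎

**Lemma A.2.3** *Let $\mathbb Q_0,\mathbb Q_1$ be absolutely continuous laws of a matrix $U\in(0,1)^{n\times p}$, and let $\tau$ be the total variation distance between the two laws of its within-column ranks. For any test $\phi$ and $\delta>0$, there are increasing smooth diffeomorphisms $g_j:(0,1)\to\mathbb R$ such that the expectations of $\phi((g_j(U_{ij}))_{ij})$ under the two laws differ by at most $\tau+\delta$.*

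*Proof.* Divide $(0,1)$ into $K$ equal cells. As $K\to\infty$, both laws are approximated in total variation by their histograms, and the probability that two entries of a column share a cell tends to zero.

For an integer matrix $z$, let $\bar\phi(z)$ be the average of $\phi$ over $z+[0,1]^{n\times p}$. Color each set of $np$ positive integers as follows. Split it into $p$ consecutive groups of size $n$, and use group $j$ as column $j$. The color records $\bar\phi$, rounded to a fine grid, for all $(n!)^p$ arrangements within the columns.

Ramsey's theorem gives a set of $Kp$ integers all of whose $np$-subsets have the same color. Split it into $p$ consecutive groups $z_{j,1}<\dots<z_{j,K}$. Let $g_j$ map the $r$th cell increasingly and affinely onto $z_{j,r}+[0,1]$. Under either histogram law, and in the absence of shared cells, the conditional mean of $\phi$ given the cells is a fixed function of the ranks, up to the rounding error. Finally, alter each $g_j$ on a set of small measure to make it a smooth diffeomorphism. All the errors can be made arbitrarily small. ∎

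*Proof of the theorem.* Take $\Psi=I_p$. Let $w,v\in\mathbb R^n$ be the realized first and second factors. Outside an event of probability $C/N$, we have $|v|\le N$ and Lemma A.2.2 holds with a lower bound $\eta=\exp(-N^C)$. We condition on such $w,v$.

By (A.6), for $M$ a large power of $N$, every $f_c$ with $|c|=1$ is within $\eta^2$ on $I$ of a polynomial of degree $M$. Let $\ell_r$ be the Legendre polynomials, orthonormal for the uniform law on $I$. For $z$ in the cube $\mathcal Z=[-M^{-2},M^{-2}]^M$, the function $1+\sum_{r=1}^Mz_r\ell_r$ is the density of a probability measure $G_z$ with respect to that law.

Under both priors, draw $z$ uniformly from $\mathcal Z$ and then draw $t_1,\dots,t_p$ independently from $G_z$. Under the null prior set $\beta_j=(t_j,0,\dots,0)$. Under the alternative prior set $\beta_j=(t_j,\pm\epsilon,0,\dots,0)$, with independent fair signs. Given $(w,v,z)$, the orderings of the columns are independent, with common law
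$$q_0+Az\quad\text{under the null},\qquad q_0+Az+e(z)\quad\text{under the alternative}.$$
Here $A$ is linear, $e$ is affine, and both take values in the vectors with sum zero. Pinsker's inequality gives $\|e(z)\|_1\le\epsilon N$.

Let $c$ be a unit vector with sum zero, and let $\bar f$ be the average of $f_c$ on $I$. Then $f_c-\bar f=f_{c-\bar f\mathbf 1}$ has supremum at least $\eta$ on $I$. The entries of $A^Tc$ are its Legendre coefficients of orders $1,\dots,M$. Polynomial approximation and (T1) give
$$|A^Tc|\ge\eta/(2M+2)-\eta^2\ge\eta^2.$$
Therefore $A$ has a right inverse $A^+$ on the vectors with sum zero, of norm at most $\eta^{-2}$.

Put $z'=z+A^+e(z)$. The alternative law of an ordering is then exactly $q_0+Az'$, the null law with parameter $z'$. The affine map $z\mapsto z'$ moves each point of $\mathcal Z$ by at most $\vartheta M^{-2}$, where $\vartheta=\epsilon NM^2\eta^{-2}$. Its image is convex, and comparing support functions shows that it lies between $(1-\vartheta)\mathcal Z$ and $(1+\vartheta)\mathcal Z$. So the laws of $z$ and $z'$ are within $2M\vartheta$ in total variation.

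Choose $\epsilon=\exp(-N^{C'})$ with $C'$ so large that $2M\vartheta\le1/N$. Then, for every $p$, the laws of the entire rank matrix under the two priors are within $C/N$.

Apply Lemma A.2.3 to
$$U_{ij}=\Phi\big((\beta_j^TW_i+\varepsilon_{ij})/\sqrt{1+|\beta_j|^2}\big).$$
The resulting data follow (1.1). Under the alternative prior, $\lambda_1\ge1/4$. By Chebyshev's inequality, $(p^{-1}\sum_j\pm t_j)^2\le1/8$ except with probability $8/p$. On that event $\lambda_1\lambda_2\ge\epsilon^2/8$ and $\lambda_1\le2$, so $\lambda_2\ge\epsilon^2/16$. This proves the first assertion.

For the second, take $c=1/(2C)$ and $N=\lceil(\log p)^c\rceil$. For large $p$ we have $N\ge n^n$ and $\exp(-N^C)\ge p^{-\alpha}$. ∎

## A.3 Proof of Proposition 3.1.1

Arrange the squares of the entries of $w$ into $m$ blocks, each containing $b=m^{40}$ pairs $(s,s')$. All these variables are independent, with the $\chi_1^2$ density $f$.

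A pair in $[1,4]^2$ defines a *window*: the function equal to $u^{-1/2}$ between $s$ and $s'$, and zero elsewhere. Let $\mathcal K$ be the set of convolutions of $m$ windows, one from each block. Put $u_0=5m/2$ and $J=[u_0-3,u_0+3]$.

**Lemma A.3.1** *With probability tending to one, every real polynomial $R$ of degree at most $e^m$ satisfies*
$$\sup_J|R|\le e^{Cm^2}\max_{\mathsf k\in\mathcal K}\Big|\int\mathsf kR\Big|.$$

*Proof.* Set $\kappa=m^2$, $\tau=m^{-14m}$, $\Lambda=m^{15m}$ and $\delta=m^{-16}$. Let $\rho$ be the uniform density on $[2,3]$, and write $\hat g(\omega)=\int g(u)e^{-\mathrm i\omega u}du$. We take $m$ large throughout.

**Step 1: one block.** Let $h(y)=e^{-\kappa y}-e^{-m}$ on $[0,1/m]$. Define
$$a(s,s')=\frac{\rho(s)}{f(s)f(s')}\,\partial_{s'}\big[\sqrt{s'}\,h(s-s')\big]\,1\{0<s-s'<1/m\},$$
so that $|a|\le Cm^2$. If $\mathsf k_{li}$ is the window of the $i$th pair in block $l$, put
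$$\Gamma_l(\omega,\xi)=\frac{\kappa-\mathrm i\omega}{b}\sum_{i\le b}e^{\mathrm i\xi s_{li}}a(s_{li},s'_{li})\,\hat{\mathsf k}_{li}(\omega),$$
omitting terms with $a=0$. Integrating first over $s'$ gives
$$E\Gamma_l=\hat\rho(\omega-\xi)(\kappa-\mathrm i\omega)\int_0^{1/m}h(y)e^{\mathrm i\omega y}dy=\hat\rho(\omega-\xi)+O(me^{-m}).$$
The $b$ terms being averaged, and their derivatives in $\omega$ and $\xi$, are bounded by $Cm^3$. Apply Hoeffding's inequality on a grid of mesh $m^{-20}$. Each grid point fails with probability at most $4e^{-cm^2}$, and there are $e^{O(m\log m)}$ points. So with probability tending to one,
$$|\Gamma_l(\omega,\xi)-\hat\rho(\omega-\xi)|\le\delta\qquad(l\le m,\ |\omega|,|\xi|\le\Lambda).\tag{A.7}$$

The same holds for windows that extend to the right of $s$. For these, use $-\partial_{s'}[\sqrt{s'}h(s'-s)]$ on $0<s'-s<1/m$, and replace $\kappa-\mathrm i\omega$ by $\kappa+\mathrm i\omega$. We assume both versions.

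**Step 2: a dual norm.** For smooth $g$ supported in the interior of $J$, let
$$\|g\|_+=\|(\kappa-\partial)^mg\|_2=\|(\kappa+\partial)^mg\|_2.$$
Normalize $R\neq0$ so that $\sup\{\int gR:\|g\|_+\le1\}=1$.

Let $Q$ be the polynomial with $Q^{(m)}=R$ that is orthogonal in $L^2(J)$ to all polynomials of degree less than $m$. The derivatives $g^{(m)}$ are dense in that orthogonal complement. Poincaré's inequality gives $\|g\|_+\le(1+6\kappa)^m\|g^{(m)}\|_2$. Hence $\|Q\|_{L^2(J)}\le(1+6\kappa)^m$, and (T1) gives
$$\sup_J|Q'|\le m^{3m},\qquad\sup_J|R|\le e^{Cm^2}.\tag{A.8}$$
Integration by parts now yields the following rule. Suppose $g,\tilde g$ are supported in $J$, $g^{(m)}$ is a finite measure, and $\tilde g^{(m)}$ is obtained from it by moving mass a distance at most $3\tau$. Then
$$\Big|\int(g-\tilde g)R\Big|\le3\tau m^{3m}\|g^{(m)}\|_{TV}.\tag{A.9}$$

Choose $g$ with $\|g\|_+\le1$ and $\int gR\ge3/4$. Contract the measure $g^{(m)}$ towards $u_0$ by the factor $1-\tau$. By (A.9), the resulting function $\tilde g$ has $\int\tilde gR\ge1/2$. It also has $\|\tilde g\|_+\le2$, and its support stays at distance at least $3\tau$ from the ends of $J$.

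Take a smooth cutoff $\zeta$ that equals 0 to the left of $u_0-1$ and 1 to the right of $u_0+1$, with $|\zeta^{(j)}|\le(2m)^j$ for $j\le m$. One is obtained by convolving a step with $m$ uniform densities of width $1/m$ and a smooth bump. By Leibniz's rule,
$$\|\zeta\tilde g\|_+\le(1+2m/\kappa)^m\|\tilde g\|_+\le C.$$
One of $\zeta\tilde g$ and $(1-\zeta)\tilde g$ has integral at least $1/4$ against $R$. Suppose it is $g_1=\zeta\tilde g$. The other case is identical, with windows extending to the right.

**Step 3: approximating $g_1$ by windows.** Let $\mu$ be a fixed smooth probability density on $[-1,1]$, rescaled to $[-\tau,\tau]$. The density $\rho^{*m}$ is 1-Lipschitz. By the local limit theorem, it is at least $c/\sqrt m$ on $J$. Define
$$\chi=\frac{(\kappa-\partial)^mg_1}{\rho^{*m}}*\mu.$$
Then $\|\chi\|_2\le C\sqrt m$ and $\|\chi\|_\infty\le C\sqrt{m/\tau}$. The Lipschitz property gives
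$$\|\chi\rho^{*m}-(\kappa-\partial)^m(g_1*\mu)\|_2\le C\tau\sqrt m.\tag{A.10}$$
Now put
$$\psi=b^{-m}\sum_{i_1,\dots,i_m}\chi\Big(\sum_ls_{li_l}\Big)\prod_la(s_{li_l},s'_{li_l})\ \mathsf k_{1i_1}*\dots*\mathsf k_{mi_m}.$$
The sum of the absolute coefficients and $\|\psi^{(m)}\|_{TV}$ are both at most $m^{10m}$. Each window has length at most $1/m$ and lies to the left of its $s$. Thus $\psi$ is supported in $[u_0-2-\tau,\,u_0+3-2\tau]$.

The Fourier transform of $(\kappa-\partial)^m\psi-\chi\rho^{*m}$ is
$$\frac1{2\pi}\int\hat\chi(\xi)\mathcal E(\omega,\xi)\,d\xi,\qquad\mathcal E=\prod_l\Gamma_l(\omega,\xi)-\hat\rho(\omega-\xi)^m.$$
On $[-\Lambda,\Lambda]^2$, (A.7) gives $|\mathcal E|\le m\delta(|\hat\rho(\omega-\xi)|+\delta)^{m-1}$. Since $|\hat\rho(y)|\le\min(1,2/|y|)$, the integral of this bound in either variable is at most
$$Cm\delta+C\Lambda m(2\delta)^m\le Cm\delta.$$
By Schur's test, this region contributes at most $Cm^{3/2}\delta$ in $L^2$.

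Everywhere we have $|\mathcal E|\le m^{4m}$, $|\hat\chi|\le C\sqrt m\,|\hat\mu|$ and $|\hat\mu(\xi)|\le C(1+\tau|\xi|)^{-40}$. After multiplication by $\hat\mu(\omega)$, the remaining region therefore contributes at most $C\sqrt m\,m^{4m}\tau^{-2}(\tau\Lambda)^{-39}=o(1)$. Together with (A.10), this shows
$$\|\psi*\mu-g_1*\mu*\mu\|_+=o(1).$$
This difference is smooth and supported inside $J$, so its integral against $R$ is $o(1)$. By (A.9), removing the convolutions with $\mu$ changes the integrals by $o(1)$. Hence $\int\psi R\ge1/5$, and some $\mathsf k\in\mathcal K$ has $|\int\mathsf kR|\ge m^{-10m}/5$. Compare with (A.8). ∎

*Proof of the proposition.* With probability tending to one, Lemma A.3.1 holds, all $|w_i|\le m$, and at least $m$ entries have modulus in $[1,2]$. Let $\Delta_\nu=\max_A|M_A(w,\nu)|$ and $x=t^2/2$. Define
$$R_\infty(u)=\int t^me^{-xu}d\nu(t)=\sum_j(-u)^j\nu_j,\qquad\nu_j=\frac1{j!}\int t^mx^j\,d\nu(t).$$
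The identity
$$\sigma(t\sqrt s)=\frac t{\sqrt{2\pi}}\int_0^se^{-xu}u^{-1/2}\,du$$
gives $|\int\mathsf kR_\infty|\le C^m\Delta_\nu$ for every $\mathsf k\in\mathcal K$.

Since $|\nu_j|\le2B^{m+2j}/j!$, truncating $R_\infty$ at degree $D$ changes it on $[0,4m]$ by at most $m^{CD}D^{-D}$. Apply Lemma A.3.1 to the truncation, and then (T1). We obtain
$$|\nu_j|\le m^{CD}(\Delta_\nu+D^{-D})\qquad(j\le D).\tag{A.11}$$

Let $g(t)=\sigma(tv)\sigma(tv')$. For $0\le r<m/2$, let $p_r(t)$ be a product of $2r$ factors $\sigma(tw_i)$ with distinct indices and $1\le|w_i|\le2$. These functions are entire in $x$ and bounded by $\exp(Cm^2|x|)$. Moreover $p_r$ vanishes to order exactly $r$ in $x$, with leading coefficient at least $C^{-m}$ in modulus.

Solving a triangular system gives coefficients $|c_r|\le m^{Cm^2}$ such that
$$g-\sum_rc_rp_r=t^m\sum_jg_j\frac{x^j}{j!},\qquad|g_j|\le m^{C(m^2+j)}.$$
Integrate against $\nu$. Use $|\int p_r\,d\nu|\le\Delta_\nu$, the bound (A.11) for $j\le D$, and $|\nu_j|\le2B^{m+2j}/j!$ for $j>D$. Since $D$ eventually exceeds every fixed power of $m$, this gives (3.1). ∎

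## A.4 Proof of Theorem 3.3.2

For large $p$ the test uses $2(n_0+n_1)\le n$ observations, and $\Delta=p^{-1/2+o(1)}$. Let $G$ be the empirical distribution of the loadings. The vectors $U_i=(W_{2i}-W_{2i-1})/\sqrt2$ are independent standard Gaussian, and
$$E(\widehat M_A\mid W)=\int\prod_{i\in A}\sigma(\beta^TU_i)\,dG(\beta).$$
By (T4) and Chebyshev's inequality, all $\widehat M_A$ are within $\Delta$ of these values, except with probability at most $B2^{-(n_0+n_1)}$.

Under $H_0$ the loadings lie on a line. Take $w_i$ to be the component of $U_i$ along that line. Proposition 3.1.1 shows that the test accepts with probability tending to one.

Now assume $H_1(p^{-\alpha})$, and choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Define $H:\mathbb R^k\to\mathbb R^2$ by
$$H_a(u)=\int\sigma(\beta^Tu)\sigma(\beta^TU_a)\,dG(\beta),\qquad a=1,2.$$
We show that acceptance forces the points $H(U_i)$, $i>n_0$, to lie near one of a limited number of curves, and that this is unlikely.

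**Step 1: the curves.** Condition on $U_1,\dots,U_{n_0}$. Cover $[-m,m]^{n_0}$ by at most $p^{n_0}$ cubes of side $\Delta$. Call a pair $(w,G')$ *feasible* if $w$ is determining and $M_A(w,G')$ is within $2\Delta$ of $E(\widehat M_A\mid W)$ for every $A\subset[n_0]$.

In each cube that contains a feasible pair, choose one, $(w^*,G^*)$. Associate with it the curve
$$v\mapsto\Big(\int\sigma(tv)\sigma(tw_a^*)\,dG^*(t)\Big)_{a=1,2},\qquad|v|\le m,$$
which has length at most $4mB$.

For any other feasible pair $(w,G')$ in the same cube,
$$\max_{A\subset[n_0]}|M_A(w^*,G'-G^*)|\le(4+n_0B)\Delta.$$
By (3.1), its curve is uniformly within $p^{-1/2+o(1)}$ of the chosen one. Suppose the test accepts and the empirical moments are accurate. Taking $A=\{i,1\}$ and $A=\{i,2\}$ shows that all $H(U_i)$ with $i>n_0$ lie within $p^{-1/2+o(1)}$ of a single chosen curve.

**Step 2: $H$ is nondegenerate.** Define $\tilde H$ by replacing $\sigma$ with its Taylor polynomial of degree $4D$. For $u,U_1,U_2\in[-m,m]^k$, this changes $H$ by at most $p^{-2+o(1)}$.

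Let $\mathcal J$ be the Jacobian determinant of $\tilde H$ with respect to $(u_1,u_2)$. It is a polynomial in $(u,U_1,U_2)$ of degree at most $16D$. Its quadratic part is
$$(2/\pi)^2\lambda_1\lambda_2(U_{11}U_{22}-U_{12}U_{21}).$$
By (T1), its supremum on $[-1,1]^{3k}$ is at least $c\lambda_1\lambda_2D^{-4}$. By (T3), for a suitable $C$, the subset of $[-m,m]^{3k}$ on which
$$|\mathcal J|<\vartheta:=p^{-\alpha}m^{-CD}$$
has Lebesgue measure at most $1/m$.

Hence, with probability tending to one, $U_1,U_2\in[-m,m]^k$ and the set
$$\mathcal U=\{u\in[-1,1]^k:|\mathcal J(u)|\ge\vartheta\}$$
has Gaussian measure at least a constant $c_k>0$. With probability tending to one, at least $c_kn_1/2$ of the $U_i$ with $i>n_0$ then fall in $\mathcal U$.

**Step 3: a union bound.** The neighborhood of a curve in Step 1, enlarged by the error in $\tilde H$, has area $p^{-1/2+o(1)}$. Fix $u_3,\dots,u_k$. By Bézout's theorem, each point of the plane has at most $(4D)^2$ preimages under $\tilde H$ at which $\mathcal J\ne0$. By the area formula, the probability that $U_i\in\mathcal U$ and $\tilde H(U_i)$ lies in that neighborhood is at most
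$$C(4D)^2p^{-1/2+o(1)}/\vartheta=p^{\alpha-1/2+o(1)}.$$
These events are conditionally independent over $i>n_0$. Summing over cubes and over subsets of indices, the acceptance probability is at most
$$o(1)+p^{n_0}\,2^{n_1}\,p^{-(1/2-\alpha-o(1))c_kn_1/2}.$$
This tends to zero because $n_1/n_0\to\infty$. Every bound is uniform in the parameters. ∎

## A.5 Proof of Proposition 3.3.3

Let $Z_{aj}=(X_{2a,j}-X_{2a-1,j})/\sqrt2$ for $a\le4$. Let $\tilde\Sigma=p^{-1}\sum_j(h_j')^2\beta_j\beta_j^T$, whose eigenvalues are comparable to those of $\Sigma$. By (T4), for $a\ne b$,
$$p^{-1}\sum_jZ_{aj}Z_{bj}=U_a^T\tilde\Sigma U_b+O_p(p^{-1/2}).$$
Form the determinant with rows $a=1,2$ and columns $b=3,4$. Under $H_0$ it is $O_p(p^{-1/2})$. Under $H_1(p^{-\alpha})$ its leading term is a quartic Gaussian polynomial with $L^2$ norm at least $cp^{-\alpha}$. By (T2), rejecting when its modulus exceeds $p^{-1/2}\log p$ is uniformly consistent for $\alpha<1/2$.

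For $\alpha>1/2$, take each $h_j$ to be the identity and $\Psi=I_p$. Compare the loadings $(1,0,\dots,0)$ with $(1,\pm\epsilon,0,\dots,0)$, where the signs are independent and $\epsilon^2=4p^{-\alpha}$. The latter satisfy $H_1(p^{-\alpha})$ with probability tending to one. Given the factors, with $v\in\mathbb R^n$ the second one, the $\chi^2$ divergence is $\cosh(\epsilon^2|v|^2)^p-1$. It tends to zero in probability, because $p\epsilon^4n^2\to0$. ∎
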